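# Surge Impedance Loading Separates Easy from Hard Optimal Power Flow in Hybrid Transmission Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the AC lines of a grid form a spanning tree and all other lines are HVDC, optimal power flow (OPF) without lower bounds on injections has an exact convex relaxation. This result of Hotz and Utschick replaces the customary limits on apparent power (MVA ratings) by limits on current, voltage drop, and angle. This paper determines what happens when the MVA ratings are kept. Every branch has a critical rating. For a transmission line it lies between the surge impedance loading, up to a correction for length, and $\sqrt2$ times that loading. If no branch is rated below its critical value, the relaxation remains exact. Conversely, copies of any one branch rated below it make the problem strongly NP-hard. Overhead lines are typically on the easy side and cables on the hard side. For grids with cables, one convex program yields a physical operating point that costs no more than the optimum and exceeds the ratings by an explicit small fraction, 0.087% in an example. For short cables, this fraction is essentially the best possible unless P = NP.

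## I. Introduction

The capacity of a transmission line is commonly specified as a bound on the apparent power at both of its ends. Standard data sets and OPF tools use this form [2] for overhead lines, transformers, and cables alike.

Hotz and Utschick [1] showed that converting all lines outside a spanning tree to HVDC makes the semidefinite relaxation of OPF exact, provided that injections are bounded only from above. They deliberately omit MVA ratings, for physical reasons and because their proof needs constraints that are quadratic in the voltages. A thermal rating is instead translated into a conservative current limit [1, Remark 1]. For a voltage range of 0.9 to 1.1 p.u., this gives up as much as 18% of the rating. The question addressed here is whether the tractability of the hybrid architecture depends on this substitution.

The theory for AC trees does not answer it. Exactness without lower injection bounds is established in [3]–[5] and surveyed in [6], and Bose *et al.* [3] expressly exclude apparent power limits. Zhou and Low [7] include line shunts, with limits on current. The difficulties that shunts and line limits cause for relaxations are discussed in [8]. Exactness has been restored by conservative additional constraints [9] and by restricting reverse flows [10]. The recent regional certificates of Dai [11] concern networks without shunts. Madani *et al.* [12] observed that the form of a capacity constraint can affect the relaxation. On the negative side, AC feasibility is NP-hard on trees when demands must be met with equality [13], and strongly NP-hard on meshed AC grids [14]. Neither result applies to an AC tree with one-sided injection bounds.

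The answer turns out to depend on a classical quantity, the *surge impedance loading* (SIL) [15]. Below this loading, a line generates more reactive power than it absorbs. It can then deliver more apparent power at one end than it takes in at the other. Such states are shown to be the only obstacle to exactness, and also a source of NP-hardness.

### A. Contributions and Outline

Sections II and III introduce the model and the OPF problem. Section IV defines the critical rating, proves exactness at and above it (Theorem 1), and relates it to the SIL with sharp constants (Theorem 2). Section V proves NP-hardness for every rating below it (Theorem 3). Section VI gives a method with a small guaranteed overload (Theorem 4) and a nearly matching hardness result (Theorem 5). Section VII evaluates the bounds, and Section VIII concludes. Theorems 1, 2, and 4 also apply to radial AC networks.

### B. Notation

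The imaginary unit is $\mathrm i$, and $x^*$ is the conjugate of $x\in\mathbb C$. Inequalities between complex numbers apply to real and imaginary parts separately. Convex programs are regarded as solvable in polynomial time in the usual sense, i.e., to a prescribed accuracy.

## II. System Model

### A. Architecture

A *hybrid grid* consists of buses, AC branches that form a spanning tree, and arbitrary directed DC branches. DC branch $l$ withdraws active power $p_l\ge0$ at its source and delivers $(1-\eta_l)p_l$ at its destination, where $\eta_l\in[0,1)$. Bus $n$ has voltage $V_n$, squared magnitude $v_n=|V_n|^2$, and a shunt admittance $\tilde y_n$ with $\operatorname{Re}\tilde y_n\ge0$.

### B. Electrical Model

An AC branch has series impedance $z=r+\mathrm ix$, a shunt admittance $\mathrm i\beta$ at each end, and an ideal transformer between each end and its bus. This is the branch of [1] with equal capacitive shunts, as in [2]. The branch index is suppressed, and the ends are numbered $e=1,2$. Let

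$$\psi=\arg z,\qquad \theta=\sqrt{2\beta|z|},\qquad A=1+\mathrm i\beta z=a+\mathrm i\alpha ,$$

so that $a=1-\beta x$ and $\alpha=\beta r$. The number $\theta$ is approximately the electrical length in radians.

**Assumption 1.** Every AC branch has $r>0$, $x\ge0$, $\beta\ge0$, and $\theta\le2/3$.

This admits overhead lines of about 600 km at 50 Hz. It implies $a\ge7/9$ and $0\le\alpha\le2/9$.

A *state* of a branch is a pair $(U_1,U_2)$ of voltages on the inner sides of its transformers. The currents into the branch satisfy

$$zI_1=AU_1-U_2,\qquad zI_2=AU_2-U_1,$$

and the powers into it are $S_e=U_eI_e^*$. With $w_e=|U_e|^2$ and $W=U_1U_2^*$, define

$$\zeta_1=-z^*S_1=W-A^*w_1,\qquad \zeta_2=-zS_2^*=W-Aw_2, \tag{1}$$

$$\begin{aligned}L_1&=|zI_1|^2=|A|^2w_1+w_2-2\operatorname{Re}(AW),\\ L_2&=|zI_2|^2=|A|^2w_2+w_1-2\operatorname{Re}(A^*W).\end{aligned} \tag{2}$$

These linear formulas define $\zeta_e$, $S_e$, and $L_e$ for every triple $(w_1,w_2,W)$ with $w_1,w_2>0$. A triple comes from a state if and only if $|W|^2=w_1w_2$. Exchanging the ends maps $(w_1,w_2,W)$ to $(w_2,w_1,W^*)$ and $(\zeta_1,\zeta_2)$ to $(\zeta_2^*,\zeta_1^*)$.

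The injection $P_n+\mathrm iQ_n$ at bus $n$ is the sum of the powers into its AC branches, the shunt power $\tilde y_n^*v_n$, and the net power into its DC branches.

## III. Optimal Power Flow

### A. System Constraints

The following constraints are taken from [1].

- **C1.** Each $v_n$ lies in a compact positive interval, and each $p_l$ lies in a compact interval.
- **C2.** The injections satisfy $P_n\le\bar P_n$ and $Q_n\le\bar Q_n$.
- **C3.** On each AC branch, $w_2/w_1$ lies in an interval (voltage drop).
- **C4.** On each AC branch, $W$ lies in a closed sector $\mathcal W$ (angle difference). Its bounding angles satisfy $-\pi/2<\underline\varphi\le0\le\bar\varphi<\pi/2$ and $\underline\varphi<\bar\varphi$.
- **C5.** Optionally, the quantities $L_e$ have upper bounds (current).

The range of $|U_e|$ implied by C1 is written $[\underline U_e,\bar U_e]$, and $\bar U_e$ is called the *ceiling*. The additional constraint is the MVA rating $\bar S$.

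- **C6.** On each AC branch, $|S_1|,|S_2|\le\bar S$. Equivalently, $|\zeta_1|,|\zeta_2|\le\sigma$, where $\sigma=|z|\bar S$.

**Assumption 2.** Every rating exceeds the charging power of one shunt, i.e., $\bar S>\beta\bar U_e^2$ for $e=1,2$.

### B. Problem and Convex Relaxation

The OPF problem is

$$\text{minimize }\sum_n\gamma_nP_n\quad\text{subject to C1–C6 and }|W|^2=w_1w_2\text{ on all AC branches}, \tag{3}$$

where all $\gamma_n>0$. Since $\sum_nP_n$ is the total loss, this covers the objective of [1], which is generation cost plus a positively weighted loss. On a tree, the voltage angles are recovered branch by branch from $\arg W$.

The relaxation is the second-order cone program

$$\text{minimize }\sum_n\gamma_nP_n\quad\text{subject to C1–C6 and }|W|^2\le w_1w_2\text{ on all AC branches}. \tag{4}$$

A branch is *tight* if $|W|^2=w_1w_2$. The relaxation is *exact* if all branches are tight at every optimizer.

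On a tree, (4) is equivalent to the semidefinite relaxation [6]. If all branches are tight, the Gram vectors of adjacent buses are parallel, so the semidefinite matrix has rank 1. Exactness thus has the same meaning as in [1].

## IV. Exactness of the Relaxation

As in [4], [5], a branch that is not tight is improved by changing $W$ at fixed voltage magnitudes. The usual step increases $\operatorname{Re}W$, which can violate C6. All admissible directions are therefore considered.

### A. Mathematical Preliminaries

Let $\chi=\min\{\psi,\pi/2-\psi\}$, and define the closed cones

$$\mathcal K=\{d:|\arg d|\le\chi\}\cup\{0\},\qquad \mathcal K'=\{\zeta:|\arg\zeta|\le\pi/2-\chi\}\cup\{0\}.$$

Then $\operatorname{Re}(\zeta^*d)\ge0$ for all $\zeta\in\mathcal K'$ and $d\in\mathcal K$.

**Lemma 1.** Replace $W$ by $W+d$ on one branch. Neither $S_1$ nor $S_2$ increases in its real or imaginary part if and only if $d\in\mathcal K$. For $d\in\mathcal K\setminus\{0\}$, the objective strictly decreases, and $L_1$ and $L_2$ do not increase.

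*Proof.* By (1), $S_1$ and $S_2$ decrease by $d/z^*$ and $d^*/z^*$, whose arguments are $\psi\pm\arg d$. Both lie in the closed first quadrant exactly if $d\in\mathcal K$. For nonzero $d\in\mathcal K$, their real parts sum to $2r\operatorname{Re}d/|z|^2>0$. By (2), each $L_e$ decreases by at least $2|d|(a\cos\chi-\alpha\sin\chi)\ge0$. ∎

### B. The Critical Rating

**Definition 1.** A state is *critical* if, possibly after exchanging the ends,

$$|S_1|>|S_2|\qquad\text{and}\qquad\zeta_1\in\mathcal K'.$$

The *critical rating* $S^{\rm c}$ is the supremum of $\max_e|S_e|$ over all critical states that respect the ceilings. It is zero if there are none.

For $x\ge r$, the condition $\zeta_1\in\mathcal K'$ says that the delivered power $-S_1$ has an argument in $[0,2\psi]$. This includes all inductive loads. The critical rating depends only on $z$, $\beta$, and the ceilings.

**Lemma 2.** Let $\bar S\ge S^{\rm c}$. Suppose that a triple respects the ceilings, satisfies C4 and C6, and is not tight. Then there is a $d\in\mathcal K\setminus\{0\}$ such that $(w_1,w_2,W+sd)$ has the same properties for all small $s>0$.

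*Proof.* Call end $e$ *active* if $|\zeta_e|=\sigma$.

*Step 1: No active end has $\zeta_e\in\mathcal K'$.* By symmetry, suppose that end 1 does. Put

$$h=\zeta_1-\zeta_2=a(w_2-w_1)+\mathrm i\alpha(w_1+w_2). \tag{5}$$

If $h=0$, then $\beta=0$ and $w_1=w_2$. Hence $|W|=|w_1+\zeta_1|\ge w_1$, which contradicts $|W|^2<w_1w_2$. Thus $h\ne0$.

From $|\zeta_2|\le|\zeta_1|$ it follows that $2\operatorname{Re}(\zeta_1^*h)\ge|h|^2$. Since the triple is not tight, there is a $t>1$ with $|A^*w_1+t\zeta_1|^2=w_1w_2$. This defines a state with the same voltage magnitudes, in which $\zeta_1$ and $\zeta_2$ become $t\zeta_1$ and $t\zeta_1-h$. Moreover,

$$|t\zeta_1-h|^2-|t\zeta_1|^2\le(1-t)|h|^2<0 .$$

This state is critical and has $|S_1|=t\bar S>S^{\rm c}$, a contradiction.

*Step 2: Choice of the direction.* If $W=0$, both $\zeta_e$ have negative real part, and $d=1$ works.

Otherwise, exchange the ends if necessary so that either $\operatorname{Im}W>0$, or $W>0$ and $\mathcal W$ extends below the real axis. Take $d=\mathrm e^{-\mathrm i\chi}$. Small steps in this direction remain in $\mathcal W$. By (1), Assumption 2, and $\cos\chi\ge r/|z|$,

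$$\operatorname{Im}\zeta_e\ge-\beta r\,w_e>-r\bar S\ge-\sigma\cos\chi .$$

An active end therefore has $\zeta_e=\sigma\mathrm e^{\mathrm i\phi}$ with $\chi-\pi/2<\phi<3\pi/2-\chi$. Step 1 improves the lower bound to $\phi>\pi/2-\chi$. Thus

$$\operatorname{Re}(\zeta_e^*d)=\sigma\cos(\phi+\chi)<0,$$

so $|\zeta_e|$ decreases. Inactive ratings and the strict inequality $|W|^2<w_1w_2$ are preserved by continuity. ∎

**Theorem 1.** At every optimizer of (4), every branch with $\bar S\ge S^{\rm c}$ is tight. If all AC branches satisfy $\bar S\ge S^{\rm c}$, the relaxation is exact.

*Proof.* If such a branch is not tight, the step of Lemma 2 preserves C4, C6, and the cone constraint. It does not affect C1 and C3. By Lemma 1, it preserves C2 and C5 and lowers the objective. ∎

No strict feasibility assumption is needed.

### C. Relation to the Surge Impedance Loading

For equal ceilings $\bar U$, the surge impedance loading at maximum voltage is

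$$\mathrm{SIL}=\bar U^2\sqrt{2\beta/|z|}.$$

**Theorem 2.** If $\beta=0$, then $S^{\rm c}=0$. If $\beta>0$, $x\ge r$, and $\bar U_1=\bar U_2=\bar U$, then

$$\frac{1}{(1+\theta)^2}\ \le\ \frac{S^{\rm c}}{\mathrm{SIL}}\ \le\ \sqrt{\frac{2x}{|z|}}\ <\ \sqrt2 . \tag{6}$$

As $\theta\to0$ with $x/r$ fixed, the ratio tends to $\sqrt{2x/|z|}$. As $r\to0$ with $x$ and $\beta$ fixed, it tends to $\sqrt{1-\beta x/2}$.

*Proof.* See Appendix A. ∎

The two limits show that neither the constant 1 nor the constant $\sqrt2$ can be improved. For unequal ceilings, the proof gives the upper bound with $\bar U_1\bar U_2$ in place of $\bar U^2$.

**Corollary 1.** The relaxation is exact if every AC branch either has no charging, or has $x\ge r$ and $\bar S\ge\sqrt2\,\mathrm{SIL}$.

## V. Hardness Below the Critical Rating

Fix a *branch type*, i.e., rational values of $z$, $\beta$, $\bar S$, $\bar U_1$, and $\bar U_2$ that satisfy Assumptions 1 and 2. A hybrid grid is *built from* this type if each AC branch is either a copy of it or a resistive line without charging. Lines of the latter kind have $S^{\rm c}=0$, so they cause no difficulty by themselves.

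For $\varepsilon\ge0$, the *$\varepsilon$-gap problem* is to distinguish feasible instances of (3) from instances that remain infeasible when all ratings are multiplied by $1+\varepsilon$.

**Theorem 3.** For every branch type with $\bar S<S^{\rm c}$, there is an $\varepsilon>0$ such that the $\varepsilon$-gap problem is strongly NP-hard on grids built from this type. There is also such a grid on which (4) is feasible and (3) is not.

Theorems 1 and 3 together classify every branch type. The proof finds two feasible states between which the branch cannot interpolate, and uses them as the values of a binary variable.

**Definition 2.** Consider two states with superscripts 0 and 1, and let superscript $t$ denote the linear interpolation of their triples. They form an *$\varepsilon$-gap pair* if the following conditions hold.

1. Both states respect the ceilings and C6, have $\operatorname{Re}W>0$, and have rational triples. Moreover, $S_1^0=S_1^1$ has magnitude $\bar S$, and $w_e^0\ne w_e^1$ for $e=1,2$.
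2. There are a $\lambda>0$ and a closed interval $\mathcal J\subset(0,1)$ of positive length such that, for $t\in\mathcal J$, no state satisfies
$$w_e=w_e^t,\quad S_e\le S_e^t+(1+\mathrm i)\lambda\quad(e=1,2),\qquad|S_1|\le(1+\varepsilon)\bar S. \tag{7}$$

**Lemma 3.** If a branch type has an $\varepsilon$-gap pair, both conclusions of Theorem 3 hold for this $\varepsilon$. The copies may be given any positive rational lower voltage bounds that admit both states.

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Take a critical state with $|S_1|>\bar S$ that respects the ceilings. Scale its voltages down until $|S_1|=\bar S$. The ceilings and the rating at end 2 now hold strictly, and $\operatorname{Re}W\ge aw_1>0$.

By (1), a triple is determined by $w_1$, $\zeta_1$, and tightness:

$$W=A^*w_1+\zeta_1,\qquad w_2=|A|^2w_1+2\operatorname{Re}(A\zeta_1)+\frac{|\zeta_1|^2}{w_1}. \tag{8}$$

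Rational points are dense on the circle $|S_1|=\bar S$. After a small perturbation, $\zeta_1$ thus has a rational value $\zeta^\circ\in\mathcal K'$ with $|\zeta^\circ|=\sigma$. For this value, (8) gives $w_2$ as a strictly convex function $F(w_1)$. Choose two nearby rational values $w_1^0,w_1^1$ with $F(w_1^0)\ne F(w_1^1)$. The resulting states satisfy condition 1.

Let $\mathcal J=[1/3,2/3]$. Suppose that a state satisfies (7) with $\lambda=\varepsilon=0$ and $t\in\mathcal J$. Lemma 1 gives $d=W-W^t\in\mathcal K$. Therefore

$$\sigma^2\ge|\zeta^\circ+d|^2\ge\sigma^2+|d|^2,$$

so $W=W^t$. But strict convexity gives $|W^t|^2=w_1^tF(w_1^t)<w_1^tw_2^t$, which is impossible for a state.

By compactness, (7) also has no solution for some $\lambda,\varepsilon>0$. Lemma 3 completes the proof. ∎

**Remark 1.** For cables, hardness does not rely on unusually low voltages. Appendix A constructs critical states with any prescribed $|U_1|=U$ and any $|S_1|$ in $(\beta U^2,\,U^2\sqrt{2\beta/|z|}\,]$.

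## VI. Optimal Power Flow with Cables

### A. A Method with Bounded Overload

A state that obeys C6 has $L_e=|\zeta_e|^2/w_e\le\sigma^2/w_e$. Bounding $1/w_e$ by its secant over the voltage range gives the valid linear inequality

$$L_e\le\sigma^2\,\frac{\bar U_e^2+\underline U_e^2-w_e}{\bar U_e^2\,\underline U_e^2}. \tag{9}$$

This is the secant version of the familiar bound $|I_e|\le\bar S/\underline U_e$ that is used to strengthen relaxations (cf. [16]).

The method has two steps:

1. Solve (4) with (9) added at both ends of every AC branch.
2. On each branch, increase $\operatorname{Re}W$ until the branch is tight.

For $c>0$, let

$$\varepsilon_e(c)=\frac{(\bar U_e-\underline U_e)^2}{2\,\bar U_e\underline U_e}\cdot\frac{\sigma}{\sigma+c\,\bar U_e\underline U_e}. \tag{10}$$

**Theorem 4.** If (3) is feasible, the method returns a physical operating point that satisfies C1–C5 and costs no more than the optimum of (3). Branches with $\bar S\ge S^{\rm c}$ satisfy C6. All others satisfy

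$$|S_e|\le\big(1+\varepsilon_e(\operatorname{Re}A)\big)\bar S,\qquad e=1,2.$$

*Proof.* The first step solves a relaxation of (3). The second step preserves C1–C5 and does not raise the cost, by Lemma 1 and because $\mathcal W$ is a convex cone containing 1. Steps in $\mathcal K$ preserve (9). The proof of Theorem 1 therefore shows that branches with $\bar S\ge S^{\rm c}$ are already tight after the first step.

On any other branch, let $W$ increase by $s\ge0$. Suppose that afterwards $|\zeta_e|=(1+\varepsilon)\sigma$ with $\varepsilon>0$. The triangle inequality gives $s\ge\varepsilon\sigma$. By (2), $L_e$ has decreased by $2as$, and its new value is $(1+\varepsilon)^2\sigma^2/w_e$. With $G=\bar U_e\underline U_e$, inequality (9) for the old value implies

$$2a\varepsilon+\sigma\left(\frac{(1+\varepsilon)^2}{w_e}+\frac{w_e}{G^2}\right)\le\sigma\,\frac{\bar U_e^2+\underline U_e^2}{G^2}. \tag{11}$$

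The term in parentheses is at least $2(1+\varepsilon)/G$, with equality at $w_e=(1+\varepsilon)G$. Solving for $\varepsilon$ gives $\varepsilon\le\varepsilon_e(a)$. ∎

If no overload is acceptable, the affected ratings can first be divided by $1+\max_e\varepsilon_e(a)$. Provided that the derated problem is feasible, the result obeys the true ratings and costs no more than the derated optimum.

### B. Optimality of the Bound

**Theorem 5.** Fix a branch type and a rational $\underline U_1\in(0,\bar U_1)$. Suppose that the two states with

$$\zeta_1=\sigma A^*/|A|,\qquad|U_1|\in\{\underline U_1,\bar U_1\}$$

satisfy $|S_2|<\bar S$ and $|U_2|<\bar U_2$. Then, for every $0\le\varepsilon<\varepsilon_1(|A|)$, the $\varepsilon$-gap problem is strongly NP-hard on grids built from this type with voltage range $[\underline U_1,\bar U_1]$ at end 1.

*Proof.* Let $G=\bar U_1\underline U_1$. By (8), the interpolation of the two states has

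$$w_2^t=|A|^2w+2|A|\sigma+\sigma^2\,\frac{\bar U_1^2+\underline U_1^2-w}{G^2},\qquad w=w_1^t .$$

Also by (8), every state with $w_1=w$ and $|S_1|\le(1+\varepsilon)\bar S$ has

$$w_2\le|A|^2w+2|A|(1+\varepsilon)\sigma+(1+\varepsilon)^2\sigma^2/w .$$

Hence $w_2=w_2^t$ requires (11) with $|A|$ in place of $a$. Since $\varepsilon<\varepsilon_1(|A|)$, that inequality fails strictly at $w=(1+\varepsilon)G$. This point lies in $(\underline U_1^2,\bar U_1^2)$, because $1+\varepsilon<(\bar U_1^2+\underline U_1^2)/(2G)$. The inequality thus fails on a closed interval around it, which gives condition 2 of Definition 2.

The strict inequalities persist if $S_1$ is moved to a nearby rational point of its circle and the two values of $w_1$ are moved slightly inward. This secures rationality and $w_2^0\ne w_2^1$, so Lemma 3 applies. ∎

By (10), the thresholds in Theorems 4 and 5 differ by a factor of at most

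$$|A|/\operatorname{Re}A\le1+(\beta r)^2 .$$

By (14) in Appendix A, the hypothesis on $S_2$ holds for all sufficiently short lines of a given design whose rating is below $\underline U_1^2\sqrt{2\beta x}/|z|$. This is approximately the surge impedance loading at minimum voltage.

**Remark 2.** It is essential in Theorem 1 that the rating applies at both ends. If it is imposed at end 1 only, the hypothesis on $S_2$ in Theorem 5 is not needed. The same proof then gives NP-hardness even for lines without charging.

## VII. Numerical Examples

The following figures are evaluations of the formulas above, on a base of 100 MVA with $\bar U=1.1$ p.u.

### A. Overhead Lines

Table I lists the AC branches of the hybrid five-bus grid in [1]. All satisfy Corollary 1. The relaxation for this grid therefore remains exact with the true MVA ratings, for all loads and all admissible costs.

**Table I. Ratings and thresholds in MVA**

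| Buses | $\mathrm{SIL}$ | $\sqrt2\,\mathrm{SIL}$ | $\bar S$ |
|---|---|---|---|
| 1–2 | 61 | 86 | 400 |
| 1–4 | 56 | 79 | 500 |
| 1–5 | 267 | 377 | 500 |
| 2–3 | 158 | 224 | 500 |

### B. A Cable

Take $z=0.0003+0.004\,\mathrm i$ p.u., $\beta=1.6$ p.u., and a rating of 1100 MVA. These are illustrative values for about 30 km of 380 kV cable. Then $\theta\approx0.113$, and (6) gives $S^{\rm c}>2700$ MVA. By Theorem 3, OPF with this cable is NP-hard.

For the range 0.9 to 1.1 p.u., Theorem 4 bounds the overload by 0.087%. The two states of Theorem 5 have $|S_2|/\bar S\approx0.80$ and $0.66$, with $|U_2|\approx0.943$ and $1.133$ p.u. If the range at end 2 admits them, it is NP-hard to lower the guarantee at end 1 by even one millionth of its value.

## VIII. Conclusion

The hybrid architecture remains tractable with MVA ratings as long as no branch is rated below its critical value, which is close to its surge impedance loading. Any branch type rated below that value makes the problem strongly NP-hard. A small explicit overload removes this hardness, and for short cables essentially no smaller overload does.

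As in [1], lower bounds on injections are omitted throughout. Branches with unequal shunts are not covered. The hardness proof uses DC branches to couple distant buses, so the complexity of purely radial AC networks with cables remains open.

## Appendix A: Proof of Theorem 2

*No charging.* If $\beta=0$, then $|I_1|=|I_2|$, so $|S_1|>|S_2|$ means $w_1>w_2$. But $\zeta_1\in\mathcal K'$ and (8) give $w_2\ge w_1$. Hence no state is critical.

*Upper bound.* Consider a critical state, and write

$$\zeta_1=\xi+\mathrm i\omega,\qquad D=w_2-w_1,\qquad T=w_1+w_2,\qquad m=aD-2\xi .$$

Since $x\ge r$, the condition $\zeta_1\in\mathcal K'$ reads $r|\omega|\le x\xi$. Thus $\xi\ge0$ and $\alpha|\omega|\le\beta x\,\xi$. By (5), the inequality $|\zeta_2|<|\zeta_1|$ implies

$$aD\,m\le2\alpha T\omega . \tag{12}$$

Substituting $2\xi=aD-m$ in (8) gives

$$|\zeta_1|^2=(1-a^2)w_1w_2-\alpha^2w_1^2+w_1(am+2\alpha\omega). \tag{13}$$

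If $m>0$, then $aD>2\xi\ge0$, and (12) yields

$$am+2\alpha\omega\le2\alpha\omega\Big(\frac TD+1\Big)=\frac{4\alpha\omega w_2}{D}\le\frac{4\beta x\,\xi w_2}{D}\le2a\beta x\,w_2 .$$

If $m\le0$, then $a\ge\beta x$ gives

$$am+2\alpha\omega\le am+\beta x(aD-m)\le a\beta x\,w_2 .$$

In both cases, (13) and $1-a^2\le2\beta x$ imply $|\zeta_1|^2\le4\beta x\,w_1w_2$. This is the upper bound in (6).

*Lower bound.* Let $0<\tau\le\theta$ and $q=\tau/|z|$. Take $U_1=1$ and $U_2=1-\mathrm izq$. Then $1<w_2\le(1+\tau)^2$, and

$$S_1=-\mathrm i(q+\beta),\qquad S_2=\mathrm i(q-\beta w_2)+zq^2 .$$

Hence $\arg\zeta_1=\pi/2-\psi$, so $\zeta_1\in\mathcal K'$. Furthermore,

$$|zS_1|=\tau+\theta^2/2,\qquad|zS_2|\le|\tau-\theta^2w_2/2|+\tau^2 .$$

If $\tau\ge\theta^2w_2/2$, then $|S_2|<|S_1|$ follows from $w_2>1$ and $\tau\le\theta$. Otherwise,

$$|zS_2|-|zS_1|\le\tau\big(\theta^2(1+\tau/2)+\tau-2\big)<0 .$$

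The state is therefore critical, and so is every nonzero multiple of it. This proves Remark 1. Taking $\tau=\theta$ and multiplying the voltages by $\bar U/(1+\theta)$ gives the lower bound in (6).

*Short lines.* For $U_1=1$, one has $U_2=A+\zeta_1^*$, $zI_1=-\zeta_1^*$, and $zI_2=A^2-1+A\zeta_1^*$. Let $\zeta_1=k\theta\,\mathrm e^{\mathrm i\phi}$ with $k>0$ fixed. Since $A=1+\mathrm i\theta^2\mathrm e^{\mathrm i\psi}/2$,

$$\frac{|S_2|}{|S_1|}=|A+\zeta_1^*|\,\Big|A+\frac{A^2-1}{\zeta_1^*}\Big|=1+\theta\Big(k\cos\phi-\frac{\sin(\psi+\phi)}k\Big)+O(\theta^2). \tag{14}$$

The choice $\phi=\psi$ gives $\zeta_1\in\mathcal K'$, and the coefficient of $\theta$ is then negative whenever $k^2<2\sin\psi$. As $|U_2|\to1$, scaling to the ceilings gives $\liminf S^{\rm c}/\mathrm{SIL}\ge\sqrt{2\sin\psi}$. This matches the upper bound.

*Small resistance.* As $r\to0$, also $\alpha\to0$, while $a$ is fixed. If $m>0$, then (12) gives $m^2\le aDm=O(\alpha)$. Thus (13) implies

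$$|\zeta_1|^2\le(1-a^2)\bar U^4+O(\sqrt\alpha).$$

Conversely, fix a state with $w_2=\bar U^2$, a small $D>0$, and $\operatorname{Re}W=aw_2$. At $r=0$, it has $\xi=aD>0$ and $|\zeta_1|^2-|\zeta_2|^2=a^2D^2>0$. It is therefore critical for all small $r>0$. At $r=0$, (13) shows that $|\zeta_1|^2\to(1-a^2)\bar U^4$ as $D\to0$. The identity $1-a^2=2\beta x(1-\beta x/2)$ gives the stated limit. ∎

## Appendix B: Proof of Lemma 3

### A. A Hard System of Linear Inequalities

The following form of the Label Cover theorem [17], [18] is used. For every $s>0$, there is an integer $K$ for which the following problem is NP-hard. Given a bipartite graph with a map $\pi_{ij}:\{1,\dots,K\}\to\{1,\dots,K\}$ on each edge $(i,j)$, distinguish these cases:

- Some labeling $\ell$ satisfies $\ell(j)=\pi_{ij}(\ell(i))$ on all edges.
- Every labeling satisfies this on less than a fraction $s$ of the edges.

The decoding below is a standard argument for promise problems (cf. [19]).

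Let $\delta$ be the length of $\mathcal J$, and take $s=\delta/4$. For each vertex $i$, introduce variables $t_{i,0},\dots,t_{i,K}$ and write $\mu_{i,k}=t_{i,k}-t_{i,k-1}$. Impose

$$t_{i,0}=0,\qquad t_{i,K}=1,\qquad\mu_{i,k}\ge0,\qquad\mu_{j,\pi_{ij}(k)}\ge\mu_{i,k} \tag{15}$$

for all vertices, labels, and edges. In the first case, a $0/1$ solution is obtained by setting $t_{i,k}=1$ exactly for $k\ge\ell(i)$.

Conversely, suppose that a vector has no coordinate in $\mathcal J$ and satisfies (15) up to a sufficiently small constant error, depending on $K$ and $\mathcal J$. Each sequence $t_{i,0},\dots,t_{i,K}$ must jump across $\mathcal J$. So every vertex has a label with $\mu_{i,k}\ge\delta$. Assign such a label to each left vertex.

At a right vertex $j$, the positive values $\mu_{j,k}$ sum to at most 2. At most $4/\delta$ labels thus have $\mu_{j,k}\ge\delta/2$. By (15), these include the image of the label of every neighbor. Choosing one of them uniformly at random satisfies an expected fraction of at least $\delta/4$ of the edges.

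In the second case, therefore, every sufficiently accurate solution of (15) has a coordinate in $\mathcal J$.

### B. Linear Inequalities in a Hybrid Grid

Fix $\nu=0.95$ and a small conductance $g>0$, to be chosen below. A *probe* of bus $n$ is a new bus $n'$ with shunt conductance $g'\ge0$. It is attached to $n$ by a resistive line of conductance $g$, whose voltage drop limit requires $|V_{n'}|\ge\nu|V_n|$.

With $u=|V_{n'}|/|V_n|$, the active power that the probe feeds into its line and shunt is at least

$$\big((g+g')u^2-gu\big)v_n\ \ge\ \kappa v_n,\qquad\kappa=\nu^2g'-\nu(1-\nu)g, \tag{16}$$

because the quadratic is increasing for $u\ge1/2$. The value $\kappa v_n$ is attained at $V_{n'}=\nu V_n$. Any coefficient $\kappa\ge-\nu(1-\nu)g$ can be obtained by the choice of $g'$.

A *pool with budget $b$* is a set of buses joined in a star by pairs of antiparallel lossless DC branches of large capacity. The center has $\bar P_n=b$, and the other buses have $\bar P_n=0$. These bounds can be met if and only if the active powers that the buses feed into their AC branches and shunts sum to at most $b$.

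To impose $\sum_n\kappa_nv_n\le b$, first scale the inequality so that every coefficient is at least $-\nu(1-\nu)g$. Then attach a separate probe for each term and pool these probes with the scaled budget. By (16), the pool is feasible exactly if the inequality holds.

### C. The Reduction

For each variable of (15), take one copy of the branch with two new buses and unit transformer ratios. Choose its voltage, drop, and angle limits so that they admit both states of the gap pair. Identify the variable with

$$t=(w_1-w_1^0)/(w_1^1-w_1^0).$$

Use probes and pools to impose (15) and, on each copy, the linear equation $w_2=w_2^t$.

The power bounds in (7) are imposed as follows, each with an added margin of $\lambda/2$.

- Since $S_1^t$ is constant, it serves as the injection bound at end 1.
- Since $w_2^0\ne w_2^1$, the quantity $\operatorname{Im}S_2^t$ is an affine function of $w_2^t$. A shunt susceptance and a reactive injection bound at end 2 represent it.
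- Write $\operatorname{Re}S_2^t=b-\kappa w_1^t$. Each of the two states has $\operatorname{Re}(S_1+S_2)=r|S_1+\mathrm i\beta w_1|^2/w_1$, so Assumption 2 gives
$$\kappa=r\Big(\frac{\bar S^2}{w_1^0w_1^1}-\beta^2\Big)>0 .$$
The bus at end 2 is pooled, with budget $b+\lambda/2$, with a probe of end 1 that has coefficient $\kappa$.

Finally, join the end-1 buses in a path by resistive lines of conductance $g$. The AC branches now form a spanning tree. All limits not yet specified are chosen generously.

The voltages are bounded by a constant, so each auxiliary line carries power $O(g)$. Choose $g$ inversely proportional to the number of these lines, such that their total contribution at any bus has magnitude at most $\lambda/2$.

If (15) has a $0/1$ solution, put each copy in the corresponding state with $\arg U_1=0$, and set $V_{n'}=\nu V_n$ at every probe. The margins absorb the auxiliary flows, so (3) is feasible.

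Conversely, consider a feasible point with all ratings multiplied by $1+\varepsilon$. Its values $t$ satisfy (15), and every copy satisfies (7). Hence no value lies in $\mathcal J$, which excludes the second Label Cover case.

The grid has polynomial size, and all data are rationals with polynomially bounded numerators and denominators. This proves strong NP-hardness. The argument for (15) tolerates a constant error, and by compactness so does the infeasibility of (7). As $1/g$ is polynomially bounded, the conclusion persists if all constraints may be violated by a sufficiently small inverse polynomial.

For the second conclusion of Theorem 3, use a single copy and replace (15) by $t=t_0$ for a rational $t_0\in\mathcal J$. Then (3) is infeasible, while the interpolated triple at $t_0$ extends to a feasible point of (4). ∎

## References

[1] M. Hotz and W. Utschick, "A hybrid transmission grid architecture enabling efficient optimal power flow," *IEEE Trans. Power Syst.*, 2016. arXiv:1603.02480.

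[2] R. D. Zimmerman, C. E. Murillo-Sánchez, and R. J. Thomas, "MATPOWER: Steady-state operations, planning, and analysis tools for power systems research and education," *IEEE Trans. Power Syst.*, 2011.

[3] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," arXiv:1203.5599.

[4] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optim.*, 2014.

[5] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification (Parts I, II)," *IEEE Trans. Power Syst.*, 2013.

[6] S. H. Low, "Convex relaxation of optimal power flow (Parts I, II)," *IEEE Trans. Control Netw. Syst.*, 2014.

[7] F. Zhou and S. H. Low, "A note on branch flow models with line shunts," arXiv:2003.10083.

[8] K. Christakou, D.-C. Tomozei, J.-Y. Le Boudec, and M. Paolone, "AC OPF in radial distribution networks (Parts I, II)," arXiv:1503.06809.

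[9] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of optimal power flow in radial distribution networks including transverse components," arXiv:1605.01964.

[10] S. Huang, Q. Wu, J. Wang, and H. Zhao, "A sufficient condition on convex relaxation of AC optimal power flow in distribution networks," *IEEE Trans. Power Syst.*, 2017.

[11] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220.

[12] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Trans. Power Syst.*, 2015.

[13] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, 2016.

[14] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Oper. Res. Lett.*, 2019.

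[15] P. Kundur, *Power System Stability and Control*. McGraw-Hill, 1994.

[16] C. Coffrin, H. L. Hijazi, and P. Van Hentenryck, "Strengthening the SDP relaxation of AC power flows with convex envelopes, bound tightening, and valid inequalities," *IEEE Trans. Power Syst.*, 2017.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[19] P. Austrin, V. Guruswami, and J. Håstad, "(2+ε)-Sat is NP-hard," *SIAM J. Comput.*, 2017.
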